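\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\tr}{\mathsf{T}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{A short proof for the optimal portfolio under ratio-type periodic evaluation with stochastic factors and convex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

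\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Wang, Yan and Yu on ratio-type periodic evaluation under power utility. We keep their assumptions: a nondegenerate Lipschitz factor model with bounded interest rate and Sharpe ratio, a closed convex constraint set containing the origin, and a large enough discount rate. In each period we maximize utility over the budget set and project the martingale generated by the maximizer onto the constraint set. This one projection yields both the optimal portfolio and the dual optimizer. The value function, the unique fixed point and the dual formula for the optimal wealth then follow for every power $\alpha\in(-\infty,0)\cup(0,1)$. One clause of the original statement needs correction. We show by example that no dual minimizer need satisfy Novikov's condition. A minimizer always exists once this condition is dropped, the dual value is unchanged, and the wealth formula holds for every minimizer.

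\medskip
\noindent\textbf{Keywords}: periodic evaluation, stochastic factor model, convex constraints, convex duality, num\'eraire portfolio.
\end{abstract}

\section{Introduction}

A fund manager is usually appraised at regular dates, each time against the wealth reached at the previous appraisal. \cite{TZ23} modeled this by an infinite sum of utilities of differences in wealth, and solved the problem through a one-period problem, a fixed point and a verification argument. \cite{WYY23} replaced differences by ratios in the Black--Scholes model, and \cite{WYY24a} added a stochastic factor. \cite{WYY24b}, hereafter WYY, allow both a stochastic factor and general convex trading constraints. More recently, \cite{BSY26} treated a periodic model with rebalancing costs by viscosity methods.

The main result of WYY is their Theorem 6.1. It expresses the value function through the fixed point $A^*$ of a one-period operator, asserts that an optimal portfolio exists, and gives the optimal wealth at the evaluation dates in terms of dual minimizers. Most of their proof concerns the one-period problem. Building on \cite{KLSX91}, \cite{CK92} and \cite{CH05}, they minimize first over a market completion parameter, with a second artificial market when the power is negative. They then minimize over a constraint parameter and show by perturbation that the resulting portfolio obeys the constraint. This takes up their Sections 4 and 5 and their appendix.

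The present paper replaces that part by a direct construction. We maximize the one-period utility $u$ over the payoffs that satisfy all budget inequalities, which is easy because this set is convex and closed. For the maximizer $\xi$ we represent the martingale with terminal value $\xi u'(\xi)$, and we project its volatility, shifted by the Sharpe ratio, onto the constraint set. The projection is the optimal portfolio and the residual is the optimal constraint parameter. That the portfolio delivers $\xi$ follows from the inequality $z+1/z\geq2$; see Proposition \ref{prop:main}. The argument is the same for both signs of the power. It needs no dual minimization and no superhedging theorem. Strong duality then shows that the one-period value is continuous in the factor and is the same function in every period, without measurable selection of optimizers. Apart from basic analysis, the proof of the main theorem uses only It\^o calculus, Brownian martingale representation and the standard properties of Lipschitz stochastic differential equations.

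Several ingredients are known. That a utility maximizer is a num\'eraire under the measure with density proportional to $\xi u'(\xi)$ is shown in \citet[Section 2.2]{Kar15}, whose first-order argument we follow. That the constrained log-optimal portfolio, or num\'eraire portfolio, comes from a pointwise optimization goes back to \cite{CK92} and \cite{KK07}. Our construction combines these two facts. Existence theorems for terminal wealth in more general markets are given by \cite{LZ13} and, by primal methods, by \cite{Ras17}; we do not use them. The passage to countable families of semicontinuous functions is taken from \citet[Proposition 4.1]{BS12}, the iteration of a concave operator from \cite{Du90}, and the verification scheme from \cite{TZ23} and WYY.

One clause of the theorem cannot be proved as written. WYY take the dual minimizer in a class defined by Novikov's condition, and Proposition \ref{prop:nov} gives a model satisfying all their assumptions in which that class contains no minimizer. Theorem \ref{thm:main} therefore provides a minimizer in a larger class with the same infimum, much as in \cite{KS99}. It proves the formula of WYY for every minimizer, including those in their class whenever they exist. The value function and the existence of an optimal portfolio are obtained exactly as they state them.

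Section \ref{sec:model} describes the model. Section \ref{sec:aux} sets up the one-period problem, and Section \ref{sec:dual} solves it. Section \ref{sec:main} proves the fixed point result and the main theorem. The appendix concerns Novikov's condition and is not needed for the main theorem.

\section{Market Model and Problem Formulation}\label{sec:model}

Let $W_1$ and $W_2$ be independent Brownian motions of dimensions $d$ and $1$, and let $(\F_t)$ be the augmented filtration of $W=(W_1,W_2)$. Remark \ref{rem:filtration} covers larger filtrations. The factor process solves
\[
dY_t=b(Y_t)dt+\beta(Y_t)\big(q\,dW_{1t}+\sqrt{1-\|q\|^2}\,dW_{2t}\big),\qquad Y_0=y,
\]
where $q$ is a row vector with $\|q\|\leq1$. The interest rate is $r(Y_t)$, and $d$ stocks have mean return $\mu(Y_t)$ and volatility matrix $\sigma(Y_t)$. Put $\theta:=\sigma^{-1}(\mu-r\mathbf 1)$. We usually omit the argument $Y_t$.

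A \emph{portfolio} is a predictable process $\pi$ with values in a set $K\subset\R^d$ and with $\int_0^t\|\pi\|^2<\infty$ a.s.\ for all $t$. Its wealth satisfies
\[
dX_t=X_t\big[(r+\pi_t^\tr\sigma\theta)dt+\pi_t^\tr\sigma\,dW_{1t}\big],\qquad X_0=x>0.
\]
Fix $\tau>0$ and $\kappa\in\R$, and let $T_n:=n\tau$. The periodic evaluation problem is
\begin{equation}\label{problem}
V(x,y):=\sup_\pi\E\bigg[\sum_{n=1}^\infty e^{-\rho T_n}\frac1\alpha\bigg(\frac{X_{T_n}}{(e^{\kappa\tau}X_{T_{n-1}})^\gamma}\bigg)^{\alpha}h(Y_{T_n})\bigg].
\end{equation}
The supremum is over \emph{admissible} portfolios, namely those for which the negative parts of the summands have summable expectations. Throughout we write
\[
p:=\alpha(1-\gamma),\qquad \zeta(a):=\bar ra+\frac{aM_0}{2(1-a)},\qquad \delta(\nu):=\sup_{\pi\in K}(-\pi^\tr\nu),
\]
and we impose the following conditions.

\begin{Assumption}\label{ass}
\emph{(a)} The functions $\mu,\sigma,b,\beta$ are Lipschitz and $r$ is continuous. For some positive constants $\bar r,\kappa_0,M_0$, we have $0\leq r\leq\bar r$, $\sigma\sigma^\tr\geq\kappa_0\mathrm{Id}$ and $\|\theta\|^2\leq M_0$.

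\emph{(b)} The set $K$ is closed and convex, and $0\in K$.

\emph{(c)} The function $h$ is continuous and $0<m\leq h\leq1$. Moreover, $\alpha\in(-\infty,0)\cup(0,1)$, $\gamma\in[0,1]$ and $\rho>\zeta(p)\vee0$.
\end{Assumption}

The hypotheses of WYY imply Assumption \ref{ass}. In particular, they assume that $\delta$ is bounded below. By homogeneity this means $\delta\geq0$, which for a closed convex set is equivalent to $0\in K$.

\section{Auxiliary Terminal Wealth Problem with Modified Utility}\label{sec:aux}

Let $C_b^+(\R)$ be the set of bounded, continuous, nonnegative functions on $\R$, with the supremum norm. For $A\in C_b^+(\R)$ define the modified utility and its conjugate by
\[
h_A(x,y):=\frac1\alpha\big(h(y)x^\alpha+A(y)x^p\big),\qquad \Phi_{h_A}(z,y):=\sup_{x>0}\{h_A(x,y)-xz\},\quad z>0.
\]
The function $h_A$ is strictly increasing and strictly concave in $x$, and $\partial_xh_A$ decreases from $\infty$ to $0$. The supremum is therefore attained at the unique point $x^*_{h_A}(z,y)$ where $\partial_xh_A=z$. Both $x^*_{h_A}$ and $\Phi_{h_A}$ are jointly continuous.

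In this section and the next we fix $A$ and a period $[s,T]:=[T_{n-1},T_n]$. All integrals start at $s$. We write $\Ex$ for the stochastic exponential and abbreviate
\[
\E_s:=\E[\,\cdot\,|\F_s],\qquad u(x):=h_A(x,Y_T),\qquad \Phi(z):=\Phi_{h_A}(z,Y_T),\qquad \alpha':=\frac{\alpha}{\alpha-1},
\]
with $u(0):=u(0+)$. The letter $C$ denotes finite constants that do not depend on $y$. Since $x^p\leq1+x^\alpha$, we have
\begin{equation}\label{bounds}
mx^\alpha\leq xu'(x)\leq\alpha u(x)\leq C(1+x^\alpha),\qquad 0\leq\alpha\Phi(z)\leq C(1+z^{\alpha'}).
\end{equation}
The bounds on $\Phi$ follow from those on $u$ by taking conjugates. As $u$ and $\Phi$ have constant sign, their conditional expectations are always defined, possibly with infinite values.

Let $\N_n$ be the set of predictable $\R^d\times\R$-valued pairs $(\nu,\eta)$ on $[s,T]$ for which
\[
Q_t:=\int_s^t\big(\|\nu\|^2+\eta^2+\delta(\nu)\big)
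\]
is a.s.\ finite at $t=T$, and let $\N_n^b$ consist of the pairs for which $Q_T$ is bounded. Put $\theta^\nu:=\theta+\sigma^{-1}\nu$. The dual class $\mathcal D_n\times\mathcal H_n$ of WYY consists of the pairs with
\[
\E[Q_T]<\infty,\qquad \E\Big[e^{\frac12\int_s^T\|\theta^\nu\|^2}\Big]<\infty,\qquad \E\Big[e^{\frac12\int_s^T\eta^2}\Big]<\infty.
\]
Thus $\N_n^b\subset\mathcal D_n\times\mathcal H_n\subset\N_n$. For $(\nu,\eta)\in\N_n$ define
\[
H^{\nu,\eta}_t:=e^{-\int_s^t(r+\delta(\nu))}\,\Ex\Big(-\int(\theta^\nu)^\tr dW_1+\int\eta\,dW_2\Big)_t.
\]
In the notation of WYY this is $(Z^{\nu,\eta}_t/B^\nu_t)/(Z^{\nu,\eta}_s/B^\nu_s)$. It is a supermartingale because $r+\delta\geq0$. For a portfolio $\pi$ let $R^\pi_t:=X_t/X_s$, which depends only on the restriction of $\pi$ to the period. It\^o's formula gives
\begin{equation}\label{product}
H_t^{\nu,\eta}R_t^\pi=e^{-\int_s^t(\delta(\nu)+\pi^\tr\nu)}\,\Ex\Big(\int(\sigma^\tr\pi-\theta^\nu)^\tr dW_1+\int\eta\,dW_2\Big)_t.
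\end{equation}
Finally, the \emph{budget set} is
\[
\C:=\big\{\xi\geq0:\ \xi\text{ is $\F_T$-measurable and }\E_s[H_T^{\nu,\eta}\xi]\leq1\text{ for all }(\nu,\eta)\in\N_n\big\}.
\]

\begin{lem}\label{lem}
\emph{(i)} The set $\C$ is convex and contains $1$ and every $R^\pi_T$. An a.s.\ limit in $[0,\infty]$ of elements of $\C$ is finite and belongs to $\C$.

\emph{(ii)} For $(\nu,\eta)\in\N_n^b$ and $a\in\R$, there is a constant $C$ such that $\E[(H_T^{\nu,\eta}/H_S^{\nu,\eta})^a|\F_S]\leq C$ for all stopping times $S$ with values in $[s,T]$.

\emph{(iii)} For $\xi\in\C$, we have $\E_s[\xi^a]\leq e^{\zeta(a)\tau}$ if $0\leq a<1$, and $\E_s[\xi^a]\geq e^{2a\zeta(1/2)\tau}$ if $a<0$.
\end{lem}

\begin{proof}
Since $\delta(\nu)+\pi^\tr\nu\geq0$, the process \eqref{product} is a supermartingale. Together with Fatou's lemma this gives (i). Next, $(H^{\nu,\eta})^a$ is a stochastic exponential multiplied by
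\[
\exp\int\Big(-a(r+\delta(\nu))+\tfrac12a(a-1)\big(\|\theta^\nu\|^2+\eta^2\big)\Big),
\]
which gives (ii). For $0<a<1$ the same formula shows that $\E_s[(H_T^{0,0})^{-a/(1-a)}]\leq e^{\zeta(a)\tau/(1-a)}$. H\"older's inequality applied to $\xi^a=(H_T^{0,0}\xi)^a(H_T^{0,0})^{-a}$ yields the first bound in (iii). For $a<0$, Jensen's inequality gives $\E_s[\xi^a]\geq(\E_s[\xi^{1/2}])^{2a}$, and the second bound follows.
\end{proof}

A \emph{multiplier} is a finite, strictly positive, $\F_s$-measurable random variable $\lambda$. The inequality $u(x)\leq\Phi(z)+xz$ gives weak duality:
\begin{equation}\label{weak}
\E_s[u(\xi)]\leq L(\lambda,\nu,\eta):=\lambda+\E_s[\Phi(\lambda H_T^{\nu,\eta})],\qquad \xi\in\C,\quad(\nu,\eta)\in\N_n.
\end{equation}
The value of the dual problem of WYY is
\begin{equation}\label{dual}
\tilde V^{(n)}(\lambda):=\essinf_{(\nu,\eta)\in\mathcal D_n\times\mathcal H_n}\E_s[\Phi(\lambda H_T^{\nu,\eta})].
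\end{equation}
The display in their Theorem 6.1 conditions on the end of the period. We read this as a slip for its beginning, which is what their proof uses.

\section{Duality for the Auxiliary Problem}\label{sec:dual}

Proposition \ref{prop:main} constructs the primal and dual optimizers together. Proposition \ref{prop:dual} relates them to problem \eqref{dual}, and Proposition \ref{prop:markov} describes how the value depends on the factor.

\begin{prop}\label{prop:main}
There exist a portfolio $\pi^*$ on $[s,T]$, a pair $(\nu^*,\eta^*)\in\N_n$ and a multiplier $\lambda^*$ such that $\xi^*:=R_T^{\pi^*}$ and $H^*:=H^{\nu^*,\eta^*}$ satisfy
\begin{equation}\label{kkt}
\E[(\xi^*)^\alpha]<\infty,\qquad u'(\xi^*)=\lambda^*H^*_T,\qquad \E_s[H_T^*\xi^*]=1.
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: a maximizer in $\C$.} By Lemma \ref{lem} and \eqref{bounds}, $w:=\sup_{\xi\in\C}\E[u(\xi)]$ is finite. There is a constant $c>0$ such that
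\[
u\Big(\frac{x+x'}2\Big)-\frac{u(x)+u(x')}2\geq c\,\big(x^{\alpha/2}-(x')^{\alpha/2}\big)^2,\qquad x,x'>0.
\]
Indeed, $x^p/\alpha$ is concave and $h\geq m$, so it suffices to consider $x^\alpha/\alpha$ in place of $u$. The left side divided by the square is then a positive continuous function of $x/x'\in(0,1)$, with positive limits at both ends. For $\alpha>0$ the inequality extends to $x,x'\geq0$ by continuity.

Let $(\xi_k)\subset\C$ be a maximizing sequence with finite expected utilities. As $\C$ is convex,
\[
c\,\E\big[(\xi_j^{\alpha/2}-\xi_k^{\alpha/2})^2\big]\leq w-\tfrac12\E[u(\xi_j)]-\tfrac12\E[u(\xi_k)]\longrightarrow0.
\]
Hence a subsequence converges a.s.\ to some $\xi\in\C$, and $\xi_k^\alpha\to\xi^\alpha$ in $L^1$. By \eqref{bounds} the variables $u(\xi_k)$ are uniformly integrable, so $\E[u(\xi)]=w$.

\emph{Step 2: the first-order condition.} Let $\xi'\in\C$ be strictly positive and let $0<\epsilon\leq1/2$. The quotient $[u(\xi+\epsilon(\xi'-\xi))-u(\xi)]/\epsilon$ has nonpositive mean. It increases to $u'(\xi)(\xi'-\xi)$ as $\epsilon\downarrow0$, and it is at least the integrable variable $2[u(\xi/2)-u(\xi)]$. By monotone convergence, $\E[u'(\xi)(\xi'-\xi)]\leq0$. Taking $\xi'=1$ shows that $\xi>0$ a.s., because $u'(0+)=\infty$. By \eqref{bounds} we may define the strictly positive martingale $M_t:=\E[\xi u'(\xi)|\F_t]$, and the condition becomes
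\begin{equation}\label{foc}
\E[M_T\,\xi'/\xi]\leq\E[M_T].
\end{equation}

\emph{Step 3: the projection.} Put $\lambda^*:=M_s$. By martingale representation, there are predictable processes $\chi$ and $\eta^*$, a.s.\ square integrable in time, such that
\[
M=\lambda^*\,\Ex\Big(\int\chi^\tr dW_1+\int\eta^*dW_2\Big).
\]
Define
\[
\pi^*_t:=\operatorname*{arg\,min}_{\pi\in K}\|\sigma^\tr\pi-\theta-\chi_t\|^2,\qquad \nu_t^*:=\sigma(\sigma^\tr\pi_t^*-\theta-\chi_t).
\]
The minimizer is unique and continuous in $(Y_t,\chi_t)$, so both processes are predictable. The gradient of the minimized function at $\pi^*$ is $2\nu^*$. Hence $(\pi-\pi^*)^\tr\nu^*\geq0$ for all $\pi\in K$, that is,
\[
\delta(\nu^*)+(\pi^*)^\tr\nu^*=0.
\]
Squaring $\theta+\chi=\sigma^\tr\pi^*-\sigma^{-1}\nu^*$ now gives
\begin{equation}\label{pyth}
\|\theta+\chi\|^2=\|\sigma^\tr\pi^*\|^2+\|\sigma^{-1}\nu^*\|^2+2\delta(\nu^*).
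\end{equation}
Since $\sigma$ and $\sigma^{-1}$ are bounded along each path, $\pi^*$ is a portfolio and $(\nu^*,\eta^*)\in\N_n$. Moreover $\sigma^\tr\pi^*-\theta^{\nu^*}=\chi$, so \eqref{product} reads
\begin{equation}\label{HRM}
\lambda^*H^*R^{\pi^*}=M.
\end{equation}

\emph{Step 4: the portfolio delivers $\xi$.} Let $\xi^*:=R_T^{\pi^*}$. By \eqref{HRM} and $\xi\in\C$,
\[
\E[M_T\,\xi/\xi^*]=\E[\lambda^*H_T^*\xi]\leq\E[\lambda^*]=\E[M_T].
\]
Adding \eqref{foc} with $\xi'=\xi^*$, we obtain
\[
\E\Big[M_T\Big(\frac{\xi}{\xi^*}+\frac{\xi^*}{\xi}-2\Big)\Big]\leq0.
\]
Therefore $\xi^*=\xi$ a.s., and \eqref{kkt} follows from \eqref{HRM} at time $T$.
\end{proof}

By \eqref{kkt}, equality holds in \eqref{weak} for the starred objects. Consequently, for all $\xi\in\C$, all multipliers $\lambda$ and all $(\nu,\eta)\in\N_n$,
\begin{equation}\label{strong}
\E_s[u(\xi)]\ \leq\ v_n:=\E_s[u(\xi^*)]=L(\lambda^*,\nu^*,\eta^*)\ \leq\ L(\lambda,\nu,\eta).
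\end{equation}
In particular, $\pi^*$ is optimal for the period conditionally on $\F_s$.

\begin{prop}\label{prop:dual}
\emph{(i)} There are $(\nu^k,\eta^k)\in\N_n^b$ such that $L(\lambda^*,\nu^k,\eta^k)\to v_n$ a.s.

\emph{(ii)} Every multiplier satisfies $\lambda+\tilde V^{(n)}(\lambda)\geq v_n$. Equality holds a.s.\ if and only if $\lambda=\lambda^*$ a.s.

\emph{(iii)} The pair $(\nu^*,\eta^*)$ satisfies $\E_s[\Phi(\lambda^*H_T^{\nu,\eta})]=\tilde V^{(n)}(\lambda^*)$. For every $(\nu,\eta)\in\N_n$ with this property, $\xi^*=x^*_{h_A}(\lambda^*H_T^{\nu,\eta},Y_T)$.
\end{prop}

\begin{proof}
(i) Let $S_k$ be the first time at which the process $Q$ of $(\nu^*,\eta^*)$ reaches $k$, capped at $T$. Set $(\nu^k,\eta^k):=(\nu^*,\eta^*)\mathbf 1_{[s,S_k]}$ and $H^k:=H^{\nu^k,\eta^k}$. The events $F_k:=\{S_k<T\}\in\F_{S_k}$ decrease to a null set, and $H_T^k=H_T^*$ outside $F_k$. Thus
\[
0\leq L(\lambda^*,\nu^k,\eta^k)-v_n=\E_s[\mathbf 1_{F_k}\Phi(\lambda^*H_T^k)]-\E_s[\mathbf 1_{F_k}\Phi(\lambda^*H_T^*)].
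\]
The last term tends to $0$, because $\Phi(\lambda^*H_T^*)=u(\xi^*)-\xi^*u'(\xi^*)$ is integrable. If $\alpha<0$, the first term is nonpositive and we are done. If $\alpha>0$, then $\alpha'<0$ and
\[
\E[(\lambda^*H_T^k)^{\alpha'}|\F_{S_k}]\leq C(\lambda^*H^*_{S_k})^{\alpha'}\leq C\,\E[(\lambda^*H^*_T)^{\alpha'}|\F_{S_k}]\leq Cm^{\alpha'}\E[(\xi^*)^\alpha|\F_{S_k}].
\]
Here we used, in turn, Lemma \ref{lem}(ii) for the pair $(0,0)$, Jensen's inequality for the supermartingale $H^*$, and $\lambda^*H_T^*=u'(\xi^*)\geq m(\xi^*)^{\alpha-1}$. By \eqref{bounds}, the first term is at most $C\,\E_s[\mathbf 1_{F_k}(1+(\xi^*)^\alpha)]$, which tends to $0$.

(ii) The inequality is contained in \eqref{strong}, and (i) gives equality at $\lambda^*$. Conversely, applying $u(x)\leq\Phi(z)+xz$ at $x=t\xi^*$ gives
\[
\lambda+\tilde V^{(n)}(\lambda)\geq\frac{t^\alpha}\alpha\E_s[h(Y_T)(\xi^*)^\alpha]+\frac{t^p}\alpha\E_s[A(Y_T)(\xi^*)^p]+\lambda(1-t),\qquad t>0.
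\]
If the left side equals $v_n$, the right side is maximal at $t=1$. Its derivative there is $\E_s[\xi^*u'(\xi^*)]-\lambda=\lambda^*-\lambda$, so $\lambda=\lambda^*$.

(iii) By (ii), the property is equivalent to $L(\lambda^*,\nu,\eta)=v_n$, which holds for $(\nu^*,\eta^*)$. It implies that the nonnegative variable $\Phi(\lambda^*H_T^{\nu,\eta})+\lambda^*H_T^{\nu,\eta}\xi^*-u(\xi^*)$ has nonpositive conditional mean. This variable therefore vanishes, which is the claim.
\end{proof}

In the first period $v_1$ is a number depending on $Y_0=y$. We denote it by $v(y)$, so that $v(y)=\sup_\pi\E[h_A(R^\pi_\tau,Y_\tau)]$.

\begin{prop}\label{prop:markov}
The function $v$ is bounded and continuous, and $v_n=v(Y_{T_{n-1}})$ a.s.\ for all $n\geq1$.
\end{prop}

\begin{proof}
Boundedness follows from Lemma \ref{lem} and \eqref{bounds}. Neither the set of portfolios on $[0,\tau]$ nor $\N_1^b$ depends on $y$. Showing the dependence on $y$ by a superscript, consider the two families of functions
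\begin{align*}
J(y)&:=\E\big[h_A\big((1-\epsilon)R_\tau^{y,\pi}+\epsilon,\,Y_\tau^y\big)\big],&&\epsilon\in(0,1),\ \pi\text{ a portfolio},\\
\ell(y)&:=\lambda+\E\big[\Phi_{h_A}\big(\lambda H_\tau^{y,\nu,\eta},\,Y_\tau^y\big)\big],&&\lambda\in(0,\infty),\ (\nu,\eta)\in\N_1^b.
\end{align*}
By \eqref{strong}, $J\leq v\leq\ell$. For fixed $y$ and its optimal portfolio, $J(y)\geq\E[u((1-\epsilon)\xi^*)]$, which tends to $v(y)$ as $\epsilon\downarrow0$. Together with Proposition \ref{prop:dual}(i) this gives
\begin{equation}\label{sandwich}
\sup J=v=\inf\ell.
\end{equation}

If $y_k\to y$, then $Y^{y_k}\to Y^y$ uniformly on $[0,\tau]$ in probability. The coefficients are continuous, so the integrands in $J$ and $\ell$ converge in probability. The integrand in $J$ is bounded below, so $J$ is lower semicontinuous by Fatou's lemma. The integrand in $\ell$ is bounded in $L^2$ by \eqref{bounds} and Lemma \ref{lem}(ii), so $\ell$ is continuous. By \eqref{sandwich}, $v$ is both lower and upper semicontinuous.

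For each rational $c$, the set $\{v>c\}$ is the union of the open sets $\{J>c\}$, and hence of countably many of them. The same applies to $\{v<c\}$ and the sets $\{\ell<c\}$. Thus \eqref{sandwich} holds with countable subfamilies $(J_i)$ and $(\ell_i)$. The control defining each of these is a predictable functional of $W$. Apply this functional to the increments $W_{s+\cdot}-W_s$, which are independent of $\F_s$, to obtain a control on $[s,T]$. By the Markov property, its conditional value given $\F_s$ is $J_i(Y_s)$ or $\ell_i(Y_s)$, respectively. Now \eqref{strong} yields $J_i(Y_s)\leq v_n\leq\ell_i(Y_s)$ a.s.\ for all $i$. Hence $v_n=v(Y_s)$.
\end{proof}

\section{Main Results in Periodic Evaluation Problem}\label{sec:main}

Define the one-period operator
\[
\Psi(A)(y):=\alpha e^{-\rho\tau}\sup_\pi\E[h_A(R_\tau^\pi,Y_\tau)]=\alpha e^{-\rho\tau}v(y).
\]
WYY take this supremum over admissible portfolios only. The value is the same, since the optimal portfolio of the first period, continued by $0$, is admissible by \eqref{kkt}.

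\begin{prop}\label{prop:fix}
The operator $\Psi$ maps $C_b^+(\R)$ into itself and has a unique fixed point $A^*$ there.
\end{prop}

\begin{proof}
The first claim follows from Proposition \ref{prop:markov}. Moreover, $\Psi(A)$ is the supremum over $\pi$ if $\alpha>0$, and the infimum if $\alpha<0$, of
\[
e^{-\rho\tau}\,\E\big[h(Y_\tau)(R_\tau^\pi)^\alpha+A(Y_\tau)(R^\pi_\tau)^p\big].
\]
If $\alpha>0$, Lemma \ref{lem}(iii) shows that $\Psi$ is a contraction with constant $e^{(\zeta(p)-\rho)\tau}<1$.

Let $\alpha<0$. Then $\Psi$ is increasing and concave, and Lemma \ref{lem}(iii) gives
\begin{equation}\label{abar}
\Psi(0)\geq\underline a:=me^{(2\alpha\zeta(1/2)-\rho)\tau}>0.
\end{equation}
The choice $\pi=0$ shows that $\Psi(\bar a)\leq e^{-\rho\tau}(1+\bar a)\leq\bar a$ for every constant $\bar a\geq1/(e^{\rho\tau}-1)$. Hence $A_k:=\Psi^k(0)$ increases, $B_k:=\Psi^k(\bar a)$ decreases, and $A_k\leq B_k\leq\bar a$. Put $\epsilon:=\underline a/\bar a\in(0,1]$. If $A_k\geq tB_k$ with $t\in[0,1]$, then
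\[
A_{k+1}\geq\Psi(tB_k)\geq tB_{k+1}+(1-t)\underline a\geq\big(t+(1-t)\epsilon\big)B_{k+1}.
\]
Starting from $t=0$, we find $B_k-A_k\leq(1-\epsilon)^k\bar a$. The two sequences thus have a common uniform limit $A^*$, which is a fixed point because $A_{k+1}\leq\Psi(A^*)\leq B_{k+1}$. Any fixed point lies below some $\bar a$, hence between $A_k$ and $B_k$ for all $k$, and so equals $\lim A_k=A^*$.
\end{proof}

We can now prove Theorem 6.1 of WYY, with the existence of the dual minimizer in corrected form.

\begin{thm}\label{thm:main}
Let Assumption \ref{ass} hold, let $A^*$ be the unique fixed point of $\Psi$, and define $\tilde V^{(n)}$ by \eqref{dual} with $A=A^*$. For each $n\geq1$, the map $\lambda\mapsto\lambda+\tilde V^{(n)}(\lambda)$ has an a.s.\ unique minimizer $\lambda_n^*$ among the multipliers, and there is a pair $(\nu_n^*,\eta_n^*)\in\N_n$ such that
\[
\E\big[\Phi_{h_{A^*}}\big(\lambda_n^*H_{T_n}^{\nu_n^*,\eta_n^*},Y_{T_n}\big)\,\big|\,\F_{T_{n-1}}\big]=\tilde V^{(n)}(\lambda_n^*).
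\]
Choose any such pairs, for instance minimizers in $\mathcal D_n\times\mathcal H_n$ when these exist, and set
\[
X^*_{T_0}:=x,\qquad X^*_{T_n}:=X^*_{T_{n-1}}\,x^*_{h_{A^*}}\big(\lambda_n^*H_{T_n}^{\nu_n^*,\eta_n^*},Y_{T_n}\big),\quad n\geq1.
\]
Then the value function of \eqref{problem} is
\[
V(x,y)=\frac1\alpha e^{-\kappa\tau\gamma\alpha}A^*(y)\,x^{\alpha(1-\gamma)},\qquad x>0,\ y\in\R,
\]
and there is an admissible optimal portfolio $\pi^*$ whose wealth equals $X^*_{T_n}$ at time $T_n$ for all $n\geq1$.
\end{thm}

\begin{proof}
Let $\pi^*$ be equal, on each interval $(T_{n-1},T_n]$, to the portfolio of Proposition \ref{prop:main} for $A=A^*$. Proposition \ref{prop:dual} gives the assertions on the dual problem and shows that the wealth of $\pi^*$ at time $T_n$ is $X^*_{T_n}$. It remains to verify optimality.

For any portfolio put $R_n:=X_{T_n}/X_{T_{n-1}}$ and define two sequences in $[0,\infty]$ by
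\[
G_n:=e^{-\rho T_n}\E\big[X_{T_{n-1}}^pR_n^\alpha\,h(Y_{T_n})\big],\qquad D_n:=e^{-\rho T_n}\E\big[X_{T_n}^pA^*(Y_{T_n})\big].
\]
The objective in \eqref{problem} equals $\alpha^{-1}e^{-\kappa\tau\gamma\alpha}\sum_{n\geq1}G_n$, and $D_0=A^*(y)x^p$. By \eqref{strong}, Proposition \ref{prop:markov} and $\Psi(A^*)=A^*$,
\[
\E[h_{A^*}(R_n,Y_{T_n})|\F_{T_{n-1}}]\leq\frac1\alpha e^{\rho\tau}A^*(Y_{T_{n-1}}),
\]
with equality for $\pi^*$. Multiplying by $e^{-\rho T_n}X_{T_{n-1}}^p$ and taking expectations, we get
\begin{equation}\label{step}
\frac{G_n+D_n}\alpha\leq\frac{D_{n-1}}\alpha,\qquad\text{with equality for }\pi^*.
\end{equation}
In particular $\sum G_n\leq D_0$ for $\pi^*$, so $\pi^*$ is admissible.

For every admissible portfolio, $D_n$ is finite and tends to $0$. If $\alpha>0$, this holds because Lemma \ref{lem}(iii) gives $D_n\leq\|A^*\|x^pe^{(\zeta(p)-\rho)T_n}$. If $\alpha<0$, the same lemma gives $G_{n+1}\geq\underline a\,e^{-\rho T_n}\E[X_{T_n}^p]$ with $\underline a$ as in \eqref{abar}. Hence $D_n\leq\|A^*\|G_{n+1}/\underline a$, and $\sum G_n<\infty$ by admissibility.

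Summing \eqref{step} over $n$ now yields $\alpha^{-1}\sum G_n\leq\alpha^{-1}D_0$ for every admissible portfolio, with equality for $\pi^*$.
\end{proof}

\begin{rem}\label{rem:filtration}
The theorem remains true in any larger filtration for which $W$ is a Brownian motion. Carry out Proposition \ref{prop:main} in the Brownian filtration. Functionals of $W$ have the same conditional expectations in both filtrations, so \eqref{kkt} is preserved. Then \eqref{weak} extends \eqref{strong} to all controls of the larger filtration, and the remaining arguments are unchanged.
\end{rem}

The last result shows that the pair of Proposition \ref{prop:main} meets all requirements of $\mathcal D_n\times\mathcal H_n$, except possibly the constant $\frac12$ in Novikov's condition, and that this exception cannot be removed. It is proved in Appendix \ref{app}.

\begin{prop}\label{prop:nov}
\emph{(i)} Under Assumption \ref{ass}, the processes constructed in Proposition \ref{prop:main} satisfy, for some $\epsilon>0$,
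\[
\E\Big[Q_T+\int_s^T\|\pi^*\|^2\Big]<\infty,\qquad \E\Big[\exp\Big(\epsilon\int_s^T\big(\|\theta^{\nu^*}\|^2+(\eta^*)^2\big)\Big)\Big]<\infty.
\]

\emph{(ii)} For every $\alpha\in(-\infty,0)\cup(0,1)$, there is a model satisfying all assumptions of WYY in which the infimum $\tilde V^{(1)}(\lambda_1^*)$ is not attained in $\mathcal D_1\times\mathcal H_1$.
\end{prop}

\appendix
\section{Technical Proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:nov}(i)}

By \eqref{bounds} and Proposition \ref{prop:markov}, $\lambda^*\leq\alpha v_n$ is bounded. We have $\E[(\xi^*)^{1/2}]<\infty$ by Lemma \ref{lem}, and $m\E[(\xi^*)^{\alpha-1}]\leq\E[\lambda^*H_T^*]<\infty$ by \eqref{kkt}. Write $M=\lambda^*\Ex(N)$. Since $M_T\geq m(\xi^*)^\alpha$, it follows that $\E[\Ex(N)_T^{-a}]<\infty$ for some $a\in(0,1)$. The identity
\[
\exp\Big(\frac{a(1-a)}4\langle N\rangle_T\Big)=\Ex(aN)_T^{1/2}\,\Ex(N)_T^{-a/2}
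\]
and the Cauchy--Schwarz inequality show that $\langle N\rangle_T=\int_s^T(\|\chi\|^2+(\eta^*)^2)$ has a finite exponential moment. Both claims now follow from \eqref{pyth}, because $\theta$ and $\sigma^{-1}$ are bounded and $\sup_{t\leq T}\|\sigma(Y_t)\|$ has moments of all orders.\qed

\subsection{Proof of Proposition \ref{prop:nov}(ii)}

Take $d=\tau=\gamma=1$, $K=\R$, $\sigma=\beta=1$, $b=q=y=0$, and let $\mu=r$ be a positive constant. Then $Y=W_2$ and $\theta=0$, and $\nu=0$ for every pair in $\N_1$. Let $\varphi$ be the standard normal density. For a Borel function $h:\R\to[m,1]$ define, for $t<1$,
\[
f(t,y):=\int h(y+w\sqrt{1-t})\varphi(w)dw,\qquad \eta^h_t:=\frac{\partial_yf}{f}(t,Y_t),\qquad \Lambda(h):=\E\Big[e^{\frac12\int_0^1(\eta^h)^2}\Big].
\]
Then $\Ex(\int\eta^hdW_2)_t=f(t,Y_t)/f(0,0)$.

Suppose that $h$ is continuous. Then \eqref{kkt} holds for the portfolio $0$, the pair $(0,\eta^h)$ and the multiplier $e^{\alpha r}f(0,0)$. The proof of Proposition \ref{prop:dual} uses only \eqref{kkt}, so this multiplier is $\lambda_1^*$ and every minimizer $(0,\eta)$ satisfies $H_1^{0,\eta}=H_1^{0,\eta^h}$. If $\eta\in\mathcal H_1$, both stochastic exponentials are martingales with the same terminal value, and so $\eta=\eta^h$. It therefore suffices to find a continuous $h$ with $\Lambda(h)=\infty$.

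\emph{Step 1: a jump makes $\Lambda$ infinite.} Suppose that $h(z-)=1$ and $h(z+)=m$ at some point $z$, and let $\bar F(x):=\int_x^\infty\varphi$. Since $\sqrt{1-t}\,\partial_yf(t,y)=\int h(y+w\sqrt{1-t})\,w\varphi(w)dw$, dominated convergence gives
\[
\sqrt{1-t}\,\Big|\frac{\partial_yf}f\Big|(t,z+x\sqrt{1-t})\longrightarrow g_m(x):=\frac{(1-m)\varphi(x)}{m+(1-m)\bar F(x)}\qquad\text{as }t\uparrow1.
\]
As $m\downarrow0$, $g_m(x)$ increases to $\varphi(x)/\bar F(x)\geq x^+$. For a standard normal variable $Z$ we have $\E[((2+Z)^+)^2]\geq4$. We may therefore fix $m\in(0,1)$, independently of $h$ and $z$, such that $\E[g_m(2+Z)^2]>3$.

Put $x_t:=(Y_t-z)/\sqrt{1-t}$ and $k_t:=(1-x_t)/\sqrt{1-t}$. For $t_0<1$, let $\mathbb Q$ be the equivalent measure on $\F_{t_0}$ under which $Y$ has drift $k$. It exists because $k$ is affine in $Y$, with bounded coefficients on $[0,t_0]$. Under $\mathbb Q$, the process $Y_t-z-2\sqrt{1-t}$ is a Brownian bridge from $-z-2$ at time $0$ to $0$ at time $1$. Hence $x_t$ is normal with mean $2-(z+2)\sqrt{1-t}$ and variance $t$, whatever the value of $t_0\geq t$. As $t\uparrow1$ we obtain, using Fatou's lemma for the second claim,
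\[
(1-t)\E^{\mathbb Q}[k_t^2]\longrightarrow2,\qquad \liminf_{t\uparrow1}\,(1-t)\E^{\mathbb Q}[(\eta_t^h)^2]>3.
\]
Changing measure and applying Jensen's inequality, we conclude that
\[
\log\Lambda(h)\geq\frac12\int_0^{t_0}\E^{\mathbb Q}\big[(\eta_t^h)^2-k_t^2\big]dt\longrightarrow\infty\qquad\text{as }t_0\uparrow1.
\]

\emph{Step 2: a continuous example.} By Fatou's lemma, $\Lambda(h)\leq\liminf\Lambda(h_j)$ whenever $h_j\to h$ pointwise. Consider the complete metric space $C(\R;[m,1])$ with the topology of locally uniform convergence. Each set $\{\Lambda\leq j\}$ is closed in this space. If it had an interior point $h_0$, it would contain every member of the space that agrees with $h_0$ on some large interval. A sequence of such functions converges pointwise to a function with a jump as in Step 1, located outside that interval. This contradicts Step 1. By Baire's theorem, the sets $\{\Lambda\leq j\}$, $j\geq1$, do not cover the space. Hence $\Lambda(h)=\infty$ for some continuous $h$.\qed

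\end{document}
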